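\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathcal F}
\newcommand{\En}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Learning with Differential and Invariance Constraints:\\
Strong Duality Holds Exactly When There Is No Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained learning problems are usually solved through their Lagrangian duals. The justification is that even non-convex problems have no duality gap when the model class is rich and the data have no atoms. This argument needs each loss to see the model at a single point, which excludes constraints on differential equations, smoothness, monotonicity, and invariance. We determine when strong duality survives for losses that involve first derivatives and several points. For an arbitrary data distribution, it holds for all such losses, under equality and inequality constraints, if and only if no set of positive probability has a spectral gap. Otherwise, the worst-case non-convexity is determined, up to an absolute constant, by the masses of certain rigid components, which take the place of atoms. It follows that transport equations and amenable symmetry groups create no duality gap when their orbits have probability zero, while three rotations of the sphere can create one. We also classify constant-coefficient differential operators of every order, and find the sharp size of the gap created by weak diffusion in two or more dimensions.
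\end{abstract}

\section{Introduction}

Constrained learning states the requirements on a model as constraints on expected losses. The resulting problems are rarely convex. They are nevertheless solved by dual methods, which minimize a weighted sum of the losses and adjust the weights. This is sound only if the duality gap is small.

The known bounds on this gap \cite{chamon,bc} rest on cutting and pasting. Given two models, use the first on part of the input space and the second on the rest. If the data have no atoms, Lyapunov's convexity theorem shows that the parts can be chosen to realize any weighted average of the two vectors of expected losses. The attainable losses therefore form a convex set. Barthakur and Chamon \cite{bc} extended this theory to equality constraints and illustrated it on boundary value problems.

That illustration lies outside the theory. The residual of a differential equation depends on derivatives of the model, and a periodic boundary condition compares its values at two points. Such losses detect the seam between pasted models. The same is true of constraints on smoothness \cite{cervino}, monotonicity \cite{hoshisashi}, and invariance \cite{hounie}. To our knowledge, no general criterion says when these problems are strongly dual.

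We give a necessary and sufficient one (Theorem~\ref{thm:main}). Fix the data distribution and the derivatives and points that the losses may inspect. Then every problem satisfying a constraint qualification has zero duality gap if and only if no set of positive probability supports a Poincar\'e inequality. The proof also gives a way to merge the iterates of a dual method into one deterministic model (Section~\ref{sec:alg}). In Section~\ref{sec:app}, we show that the criterion holds for the convection problem of \cite{bc}, for general transport equations, and for amenable symmetries. We then show that strong duality fails for the heat, wave, and Laplace operators, already with linear and squared losses. Finally, if derivatives in $k\ge2$ directions enter only at a length scale $\eps$, the worst-case gap with $J$ constraints has order $\eps J^{1/k}$. Appendix~\ref{app:related} discusses earlier work, the closest of which is in ergodic theory.

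\section{Problem formulation}

\subsection{Learning with coupled losses}

A sample $z\sim\PP$ specifies a point $x$ of a compact set $\X\subset\R^d$, companion points $x_1,\dots,x_r\in\X$, a matrix $A$ of uniformly bounded norm, and any labels. For a $C^1$ function $u$ on $\R^d$, put
\begin{equation}\label{eq:D}
Du(z)=\big(A\nabla u(x),\ u(x_1)-u(x),\ \dots,\ u(x_r)-u(x)\big),
\qquad Tu(z)=\big(u(x),Du(z)\big).
\end{equation}
These operators act on vector-valued functions componentwise. We write $|\cdot|$ for the Euclidean norm of all entries, and $\PP(B)$ for $\PP(x\in B)$. For models $u\in\HH^K$ with $K$ outputs, we study
\begin{equation}\tag{P}\label{P}
\begin{aligned}
P^\star=\inf_{u\in\HH^K}\ &\E\,\ell(z,Tu(z))\\
\text{subject to }\ &\E\,g_i(z,Tu(z))\le0,&& i=1,\dots,I,\\
&\E\,h_j(z,Tu(z))=0,&& j=1,\dots,J.
\end{aligned}
\end{equation}
Let $N=1+I+J$, collect the losses in $F=(\ell,g,h)\in\R^N$, and put $\FF(u)=\E F(z,Tu(z))$. Using one distribution loses nothing: if the losses have different distributions, take their average as $\PP$ and absorb the bounded densities into $F$. The losses of \cite{chamon,bc} correspond to $D=0$.

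\begin{assumption}\label{ass:reg}
The class $\HH$ is a linear space of smooth functions that contains the constants. It approximates every $C^1$ function, together with its gradient, uniformly on $\X$. The losses $F(z,v,w)$ are measurable in $z$ and continuous in $(v,w)$. For a fixed $p\in[1,2]$ and every $R$, there is $C_R$ such that $|F(z,v,w)|\le C_R(1+|w|^p)$ whenever $|v|\le R$.
\end{assumption}

This assumption is in force throughout. One-hidden-layer $\tanh$ networks of unrestricted width satisfy it \cite{hornik}. The exponent $p=1$ covers Lipschitz losses and $p=2$ covers squared residuals. No convexity is assumed, and $\PP$ is arbitrary.

\paragraph{Boundary value problems.}
For the convection equation $\partial_tu+\beta\partial_xu=0$ of \cite{bc}, interior samples have $A\nabla u=\partial_tu+\beta\partial_xu$. Boundary samples compare $u(0,t)$ with $u(2\pi,t)$, and initial samples have $Du=0$. Nonlinear reaction terms only change the losses.

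\paragraph{Smoothness and monotonicity.}
A gradient penalty uses $A=\mathrm{Id}$. A monotonicity requirement uses the partial derivatives in selected features.

\paragraph{Invariance.}
Here the companion points are transformed copies of $x$.

\subsection{Dual formulation}

The dual of \eqref{P} is
\begin{equation}\tag{D}
D^\star=\sup_{\gamma\in\R_+^I\times\R^J}\ \inf_{u\in\HH^K}\ \langle(1,\gamma),\FF(u)\rangle\ \le\ P^\star .
\end{equation}
It optimizes over random mixtures of models. To be precise, for a set $\HH_0$ of models and $e\in\R^{I+J}$, let
\[
V_0(e)=\inf\big\{t:\ (t,e')\in\operatorname{conv}\FF(\HH_0),\ \ e'_i\le e_i\ (i\le I),\ \ e'_i=e_i\ (i>I)\big\},
\]
and write $V$ when $\HH_0=\HH^K$. The function $V_0$ is convex. If $V_0<\infty$ near $0$, then it is upper semicontinuous at $0$, and $V_0(0)$ is the value of the dual over $\HH_0$ \cite{rockafellar}. The following constraint qualification is weaker than Assumption~1 of \cite{bc}, since it concerns only mixtures.

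\begin{assumption}\label{ass:cq}
$V<\infty$ in a neighborhood of $0$.
\end{assumption}

\begin{remark}[An obstruction]\label{rem:rayleigh}
Define the \emph{energy} $\En(u)=\E|Du|^p$. For a Borel set $B$ with $\PP(B)>0$, its \emph{spectral gap} is
\begin{equation}\label{eq:rayleigh}
\sigma(B)=\inf\big\{\En(u):\ \E[u(x)\mid x\in B]=0,\ \ \E[|u(x)|^p\mid x\in B]=1\big\}\in[0,\infty].
\end{equation}
The infimum is the same over $\HH$ and over $C^1$. Thus $\sigma(B)>0$ means that the energy controls the fluctuations of $u$ on $B$, which is a Poincar\'e inequality.

Problem \eqref{eq:rayleigh} is an instance of \eqref{P} with convex losses and two equality constraints. Constant models show that Assumption~\ref{ass:cq} holds. The dual value is $0$: take $\gamma=0$ for the lower bound, and average the Lagrangian at $u=\pm1$ for the upper bound. Hence \emph{the duality gap of this problem equals $\sigma(B)$}, however wide the network.
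\end{remark}

\section{Duality gap}

We show that Remark~\ref{rem:rayleigh} describes the only obstruction, and measure its effect when it is present.

\paragraph{Rigid components.}
A \emph{feature map} is a $C^1$ map from $\R^d$ to a Euclidean space of any finite dimension. Call a Borel set $B$ of positive probability \emph{rigid} if every sequence of feature maps with $\En(\Phi_n)\to0$ satisfies
\[
|\Phi_n(x)-\Phi_n(y)|\to0\quad\text{in probability, for independent } x,y\sim\PP(\cdot\mid B).
\]
We will see that, up to null sets, every rigid set lies in a unique maximal one. These disjoint \emph{rigid components} have probabilities $m_1\ge m_2\ge\dots$, a list that we pad with zeros. When $D=0$, they are the atoms of the law of $x$.

\paragraph{Non-convexity.}
Let $\Delta_N$ be the supremum of the $\ell_1$-distance from $\sum_la_l\FF(u_l)$ to $\FF(\HH^K)$. The supremum is over all $K$, all vectors $F$ of $N$ losses, and all finite mixtures of models such that $\|F(z,Tu_l(z))\|_1\le1$ for all $z$ and $l$. It measures how poorly a single model can imitate a mixture.

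\paragraph{Main result.}

\begin{theorem}\label{thm:main}
Fix $\PP$, the operator $D$ in \eqref{eq:D}, and $p\in[1,2]$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\sigma(B)=0$ for every Borel set $B$ of positive probability.
\item[(b)] There is no rigid set.
\item[(c)] For every $K$ and every $F$, the closure of $\FF(\HH^K)$ is convex.
\item[(d)] Every instance of \eqref{P} that satisfies Assumption~\ref{ass:cq} has $P^\star=D^\star$.
\end{enumerate}
Whether or not these conditions hold, for every $N\ge2$,
\begin{equation}\label{eq:mass}
\frac12\sum_{i=1}^{N-1}m_i\ \le\ \Delta_N\ \le\ 2\sum_{i=1}^{N}m_i .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Under (a), it finds functions that have almost no energy and yet separate almost all pairs of data points. Such a function acts as a random seed that the losses cannot detect, and we use it to choose among the models of a mixture. A fixed point argument then makes the equality constraints hold exactly.

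This extends the generalization guarantee of \cite[Theorem~3.1]{bc} to coupled losses. Let $\HH_1\subset\HH_2\subset\cdots$ have union $\HH^K$, for example networks with width and weights at most $w$. Let $P_w^\star$, $D_w^\star$, and $\hat D_w^\star$ be the primal, dual, and empirical dual values over $\HH_w$.

\begin{corollary}
Suppose that (a) and Assumption~\ref{ass:cq} hold and that $P^\star>-\infty$. Suppose that the two duals over $\HH_w$ have maximizers $\gamma,\hat\gamma$, and that all $N$ empirical means are within $\zeta$ of their expectations uniformly over $\HH_w$. Then
\[
|P_w^\star-\hat D_w^\star|\le(P_w^\star-P^\star)+\big(1+\max\{\|\gamma\|_1,\|\hat\gamma\|_1\}\big)\zeta ,
\]
and the first term tends to zero as $w\to\infty$.
\end{corollary}

Indeed, $P^\star=D^\star\le D_w^\star\le P_w^\star\downarrow P^\star$, and the two dual functions differ at any $\gamma'$ by at most $(1+\|\gamma'\|_1)\zeta$. In contrast, if $\sigma(B)>0$, then \eqref{eq:rayleigh} has $P_w^\star-D_w^\star\ge\sigma(B)$ as soon as $\HH_w$ contains $\pm1$.

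\begin{remark}[Scope]
The theorem concerns all losses built on a given operator. A particular problem, such as a convex program, can be strongly dual even when (a) fails. Also, Assumption~\ref{ass:cq} fails if a squared residual is required to be exactly zero. Statement (c) needs no constraint qualification and still describes the attainable trade-offs between residuals.
\end{remark}

\section{Algorithm}\label{sec:alg}

Guarantees for dual ascent concern averages over its iterates \cite{chamon,bc}. Averaging the models themselves does not average non-convex losses. The following procedure does, approximately. Its inputs are models $u_1,\dots,u_L$, weights $a$ in the simplex $\Sigma_L$, a feature map $\Phi$, and a width $\tau\in(0,1)$.

\begin{enumerate}
\item Starting at $0$, cut the circle $\R/2\pi\mathbb Z$ into consecutive arcs of lengths $2\pi a_l$.
\item Convolve the indicator of the $l$th arc with a smooth probability density $b$ supported in $[-\tau,\tau]$ with $\int|b'|\le2/\tau$. Call the result $\psi_l^a$.
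\item Draw $\omega\sim\mathcal N(0,2\,\mathrm{Id})$ and an independent uniform phase $\vartheta$. Put $G=\langle\omega,\Phi\rangle+\vartheta$.
\item Return $u^a=\sum_l\psi_l^a(G)\,u_l$.
\end{enumerate}

The randomness is drawn once, so the output is a deterministic $C^1$ model. Its quality depends on the energy of $\Phi$ and on how often $\Phi$ confuses two independent points $x,y\sim\PP$:
\[
\kappa_\Phi(x,y)=e^{-|\Phi(x)-\Phi(y)|^2},\qquad c(\Phi)=\E\,\kappa_\Phi(x,y).
\]

\begin{proposition}\label{prop:alg}
Let $|u_l|\le R$ on $\X$. Let $f(z,\cdot)$ be $\Lambda$-Lipschitz, and bounded in absolute value by $M$ on convex combinations of the $Tu_l(z)$. Then
\[
\E_G\Big|\E f(z,Tu^a)-\sum_la_l\E f(z,Tu_l)\Big|
\le M\sqrt{c(\Phi)}+ML\tau+\frac{3\Lambda R}{\tau}\,\En(\Phi)^{1/p}.
\]
\end{proposition}

By Lemma~\ref{lem:decomp}, $c(\Phi)$ and $\En(\Phi)$ can be made small together exactly when the conditions of Theorem~\ref{thm:main} hold. The feature map does not depend on the losses or on the models.

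\section{Applications}\label{sec:app}

The theorems of this section are proved in Appendix~\ref{app:app}.

\paragraph{Conserved quantities.}
If a $C^1$ function $\phi$ satisfies $D\phi=0$ and $\phi(x)$ has an atomless law, then $\Phi_n=n\phi$ shows that there is no rigid set. For the convection problem of \cite{bc}, take $\phi=\sin(x-\beta t)$. For monotonicity constraints, take a continuously distributed feature that is not constrained. On the other hand, if the losses see the full gradient on a ball where the data have a density bounded below, the classical Poincar\'e inequality shows that (a) fails.

\paragraph{Transport and invariance.}
A conserved quantity is not necessary. The next result includes ergodic and chaotic flows, and it does not assume that $\PP$ is invariant or has a density.

\begin{theorem}\label{thm:flow}
The conditions of Theorem~\ref{thm:main} hold in each of the following cases, provided every orbit has probability zero.
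\begin{enumerate}
\item[(i)] $Du=\alpha(z)\,X(x)\cdot\nabla u(x)$, where $\alpha$ is bounded and $X$ is a $C^1$ vector field on $\R^d$ with a complete flow.
\item[(ii)] $Du=(u(\theta_sx)-u(x))_{s\le r}$, where the $\theta_s=\theta_s(z)$ belong to an amenable, second countable, locally compact group that acts continuously on a closed set containing $\X$.
\end{enumerate}
\end{theorem}

Amenability cannot be dropped. Let $x$ be uniform on the sphere $S^2$, and let $\theta_1,\theta_2,\theta_3$ be the rotations by $\arccos(-3/5)$ about the coordinate axes. Their orbits are countable. Yet averaging over these rotations and their inverses has norm $\sqrt5/3<1$ on mean-zero functions in $L^2(S^2)$ \cite{lps}. Hence $\sigma(S^2)>0$ for $p=2$.

\paragraph{Higher-order equations.}
In the next two theorems, $T$ involves derivatives up to order $m$, and we read Assumption~\ref{ass:reg} with approximation in $C^m$. The same networks satisfy it \cite{hornik}.

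\begin{theorem}\label{thm:pde}
Let $x$ be uniform on a bounded open set $\Omega$, and let $p=2$. Let
\[
Tu=\big(u,\ Q_1(\partial)u,\ \dots,\ Q_r(\partial)u\big)(x)
\]
for nonzero real polynomials $Q_i$. Every instance of \eqref{P} satisfying Assumption~\ref{ass:cq} has $P^\star=D^\star$ if and only if there is $\eta\in\R^d\setminus\{0\}$ with $\eta\cdot\nabla Q_i\equiv0$ for all $i$. If there is no such $\eta$, a gap occurs for a scalar model with only linear and convex quadratic losses.
\end{theorem}

In words, there must be a direction in which no derivative is taken. The heat and Laplace operators fail this test. So does the wave operator, even though its solutions can oscillate arbitrarily fast.

\paragraph{Weak diffusion.}
Consider $\partial_tu+\beta\cdot\nabla u-\eps^2\Delta u$. In coordinates that move with the flow, spatial derivatives enter only at scale $\eps$. The gap then behaves like a surface tension.

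\begin{theorem}\label{thm:weak}
Let $x=(y,s)\in[0,1]^k\times\R^{d-k}$, where $y$ has density at most $\rho$. For $0<\eps\le1$, let
\[
Tu=\big(\eps^{|\alpha|}\partial_y^\alpha\partial_s^\beta u(x)\big)_{|\alpha|+|\beta|\le m}.
\]
There is $C=C(k,m)$ with the following property. Let $\HH_0$ be a set of smooth models for which all entries of $Tu$ are bounded by $R$. Let $M>0$ satisfy $\|F(z,W)\|_1\le M$ whenever all entries of $W$ are bounded by $CR$. Then
\begin{equation}\label{eq:weak}
P^\star\le\delta+\sup_{\|e\|_1\le\delta}V_0(e),\qquad
\delta=C\rho M\eps\cdot\begin{cases}N^{1/k},&k\ge2,\\ N\log(2/\eps),&k=1.\end{cases}
\end{equation}
Conversely, for $J=q^k$ with $q\in\mathbb N$ and $\eps q\le1$, there is an instance with $J$ equality constraints, $\rho=m=1$, and
\[
P^\star\ge\eps J^{1/k},\qquad D^\star=V_0(0)=0,
\]
in which $M$ and the slope of $V_0$ near $0$ are bounded in terms of $k$ alone.
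\end{theorem}

Recall that $V_0(0)$ is the dual value over $\HH_0$, and that the slopes of $V_0$ are Lagrange multipliers. Thus \eqref{eq:weak} gives an exactly feasible model whose objective exceeds that dual value by $\delta$ times the sensitivity of the problem. For $k\ge2$ and small $\eps$, the order $\eps J^{1/k}$ is optimal.

\section{Conclusion}

For losses that involve first derivatives or several points, the absence of atoms is replaced by the absence of a spectral gap, and this condition is both necessary and sufficient. It justifies dual methods for transport equations and amenable symmetries. For diffusion and wave equations, a gap can persist at every model size. We have not classified higher-order operators with variable coefficients, and Theorem~\ref{thm:main} gives no rate in the network width.

\appendix

\section{Related work}\label{app:related}

\paragraph{Duality in constrained learning.}
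Strong duality over decomposable function spaces is used for inequalities in \cite{chamon} and for equalities in \cite{bc}. Related theories treat risk measures \cite{kp}, universal hypothesis classes \cite{rpk}, and almost-sure constraints \cite{boero}. Dual methods are applied to differential equations in \cite{moro,bc}. The space $\{Tu\}$ is generally not decomposable, so the argument based on Lyapunov's theorem does not apply to it.

\paragraph{Ergodic theory.}
Rigidity is a version of strong ergodicity. The closest earlier result is due to Ab\'ert and Weiss \cite{aw}: an ergodic measure-preserving action of a countable group fails to be strongly ergodic exactly when it is weakly equivalent to its product with a trivial action. This is the counterpart of (b)$\Leftrightarrow$(c) for such actions. The link with local spectral gaps of group actions is in \cite{bisg,marrakchi}, and the link with amenability is in \cite{schmidt}. Theorem~\ref{thm:main} requires no group, invariant measure, or ergodicity. It also covers derivatives, unbounded losses, and exact equality constraints, and gives the bounds \eqref{eq:mass}.

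\paragraph{Techniques.}
Lemma~\ref{lem:poincare} combines Nikishin's exhaustion argument \cite{nikishin} with Maz'ya's truncation \cite{mazya}. The algorithm is a smooth relative of derandomization by hashing \cite{cotter}, built from random Fourier features \cite{rr}. Restoring exact constraints by a fixed point is familiar from relaxed control \cite{warga}. The upper bound in \eqref{eq:mass} uses the Shapley--Folkman argument, as in \cite{ae}. Theorem~\ref{thm:pde} relies on H\"ormander's estimates \cite{hormander}. Theorem~\ref{thm:weak} combines iterated rounding \cite{bf} with radial projection to a skeleton \cite{ff}. Its exponent is that of Gromov's and Guth's sweepouts \cite{guth}, and its lower bound is a phase-field energy \cite{modica}.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Preliminaries}

For a scalar $C^1$ function $\chi$ and a Lipschitz $C^1$ map $\psi$, inspecting each entry of \eqref{eq:D} gives
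\begin{equation}\label{eq:rules}
|T(\chi u)-\chi(x)Tu|\le\sup_\X|u|\cdot|D\chi|,\qquad |D(\psi\circ u)|\le\operatorname{Lip}(\psi)\,|Du|.
\end{equation}
Since $p\le2$, concatenated feature maps satisfy $\En((\Phi,\Psi))\le\En(\Phi)+\En(\Psi)$. For $\omega\sim\mathcal N(0,2\,\mathrm{Id})$, Jensen's inequality gives
\begin{equation}\label{eq:gauss}
\E_\omega\,\En(\langle\omega,\Phi\rangle)\le2\En(\Phi).
\end{equation}

\begin{lemma}\label{lem:cont}
For all $R,\eta>0$ there is $\eta'>0$ with the following property. If measurable $W=(v,w)$ and $W'=(v',w')$ satisfy $|W|\le R$, $|v'|\le R$, and $\E|W-W'|^p\le\eta'$, then $\E\|F(z,W)-F(z,W')\|_1\le\eta$.
\end{lemma}

\begin{proof}
Otherwise there are counterexamples with $W_n-W_n'\to0$ in $L^p$ and, along a subsequence, almost surely. Each $F(z,\cdot)$ is uniformly continuous on bounded sets, so the integrand tends to zero almost surely. It is bounded by the uniformly integrable sequence $C(1+|W_n-W_n'|^p)$. Its expectation therefore tends to zero, a contradiction.
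\end{proof}

Consequently, it suffices to construct $C^1$ models. Indeed, take a family of $C^1$ models depending continuously on a compact parameter. Approximate it by elements of $\HH^K$ on a fine net of parameters, and interpolate with a partition of unity in the parameter. This gives a continuous family in $\HH^K$ and changes $\FF$ by a uniformly small amount.

\subsection{Rigid components}

\begin{lemma}\label{lem:decomp}
There are at most countably many disjoint rigid sets $B_1,B_2,\dots$ and feature maps $\Phi_n$ such that
\[
\En(\Phi_n)\to0,\qquad \kappa_{\Phi_n}\to\sum_i\one_{B_i\times B_i}\quad(\PP\otimes\PP)\text{-almost everywhere}.
\]
Every rigid set is contained in some $B_i$ up to a null set.
\end{lemma}

\begin{proof}
For $t>0$ let $c_t=\inf\{c(\Phi):\En(\Phi)\le t\}$, and let $c_*=\lim_{t\downarrow0}c_t=\sup_{t>0}c_t$. Choose $\Phi_n$ with $\En(\Phi_n)\le1/n$ and $c(\Phi_n)\le c_*+1/n$. Concatenating feature maps multiplies their kernels. Hence, for every $\Psi$,
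\begin{equation}\label{eq:min}
\E\big[\kappa_{\Phi_n}(1-\kappa_\Psi)\big]=c(\Phi_n)-c((\Phi_n,\Psi))\le c_*+1/n-c_{1/n+\En(\Psi)}.
\end{equation}
Take $\Psi=\Phi_{n'}$ and use $|s-t|\le s(1-t)+t(1-s)$ for $s,t\in[0,1]$. It follows that $\kappa_{\Phi_n}$ is Cauchy in $L^1(\PP\otimes\PP)$. Taking $n'=n$ shows that its limit $\kappa$ has values in $\{0,1\}$.

Pass to a subsequence that converges almost everywhere. Declare $x\sim y$ if $|\Phi_n(x)-\Phi_n(y)|\to0$. This is a Borel equivalence relation, and its indicator equals $\kappa$ almost everywhere. Let $B_i$ be its classes of positive probability. By Fubini's theorem, $\kappa=\sum_i\one_{B_i\times B_i}$ almost everywhere.

If $\En(\Psi)\le t$, letting $n\to\infty$ in \eqref{eq:min} gives $\E[\kappa(1-\kappa_\Psi)]\le c_*-c_{2t}$. This tends to zero with $t$, so each $B_i$ is rigid. Conversely, if $B$ is rigid, then $\kappa=1$ almost everywhere on $B\times B$. Hence almost all of $B$ lies in one class.
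\end{proof}

\subsection{From rigidity to a spectral gap}

\begin{lemma}\label{lem:poincare}
If $\sigma(B)>0$, then $B$ is rigid. If $B$ is rigid, it contains a set $B'$ with $\PP(B')\ge\PP(B)/2$ and $\sigma(B')>0$.
\end{lemma}

\begin{proof}
Let $Q$ be the law of $x$ given $x\in B$. If $\sigma(B)>0$, then
\[
\iint|v(x)-v(y)|^p\,dQ\,dQ\le C\En(v)
\]
for scalar $v$. Apply this to $v=\langle\omega,\Phi\rangle$ and average using \eqref{eq:gauss}. The same inequality follows for feature maps, with a constant independent of their dimension. So $B$ is rigid.

Now let $B$ be rigid. By rescaling functions, there is $t>0$ such that
\begin{equation}\label{eq:t}
\En(v)\le16\quad\Longrightarrow\quad(Q\otimes Q)\big(|v(x)-v(y)|>t\big)\le1/16 .
\end{equation}
Let $\mathcal V$ be the set of nonnegative $C^1$ functions with $Q(v=0)\ge1/2$.

\emph{Step 1: if $v_1,\dots,v_n\in\mathcal V$ and $\sum_i\En(v_i)\le1$, then $Q(\max_iv_i>t)\le1/2$.}
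Let $U=\sum_is_iv_i$ with independent uniform signs. By Jensen's inequality and $p\le2$,
\[
\E_s\En(U)\le\E\Big(\sum_i|Dv_i|^2\Big)^{p/2}\le1 .
\]
Markov's inequality and \eqref{eq:t} show that $|U(x)-U(y)|>t$ with probability at most $1/8$, jointly over the signs and $x,y\sim Q$.

On the other hand, fix $x$ and $i$ with $v_i(x)>t$. With probability at least $1/2$ we have $v_i(y)=0$. In that case, at least one of the two values of $s_i$ gives $|U(x)-U(y)|>t$. Hence $Q(\max_iv_i>t)/4\le1/8$.

\emph{Step 2: a weak-type inequality.}
Call a Borel set $S\subset B$ \emph{cheap} if $Q(S)>0$ and some $v\in\mathcal V$ has $v>t$ on $S$ and $\En(v)\le Q(S)$. Take a maximal disjoint family of cheap sets. It is countable. Step 1, applied to its finite subfamilies, shows that its union has $Q$-measure at most $1/2$. Let $B'$ be the rest of $B$.

For $v\in\mathcal V$ we have $Q(B'\cap\{v>t\})\le\En(v)$, since otherwise this set would be cheap. By scaling,
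\begin{equation}\label{eq:weaktype}
s^p\,Q(B'\cap\{v>s\})\le t^p\,\En(v)\qquad(v\in\mathcal V,\ s>0).
\end{equation}

\emph{Step 3: truncation.}
Let $u\in C^1$ have $Q$-median $0$. Fix a smooth function $\psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, with $0\le\psi'\le2$. For $j\in\mathbb Z$, put $v_j=2^j\psi(2^{-j}u)\in\mathcal V$.

At each $s$, at most one of the functions $s\mapsto2^j\psi(2^{-j}s)$ has nonzero derivative. Thus, for each entry of $D$, whether a derivative or a difference, its absolute values at the $v_j$ sum to at most twice its absolute value at $u$. There are finitely many entries, so
\[
\sum_j|Dv_j|^p\le\Big(\sum_j|Dv_j|\Big)^p\le C|Du|^p.
\]
If $2^{j+1}\le u<2^{j+2}$, then $v_j>2^{j-1}$. By \eqref{eq:weaktype},
\[
\int_{B'}u_+^p\,dQ\le\sum_j2^{(j+2)p}\,Q(B'\cap\{v_j>2^{j-1}\})\le(8t)^p\sum_j\En(v_j)\le C'\En(u).
\]
The same holds for $-u$. Subtracting from $u$ its mean on $B'$ at most doubles its $L^p(B')$ norm, and constants do not affect the energy. Hence $\sigma(B')>0$.
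\end{proof}

\subsection{Merging models}

Use the notation of Section~\ref{sec:alg}, and put $W^a(z)=\sum_l\psi_l^a(G(x))\,Tu_l(z)$. We have $\sum_l\psi_l^a=1$ and $\sum_l|(\psi_l^a)'|\le2/\tau$. As in \eqref{eq:rules},
\begin{equation}\label{eq:comm}
|Tu^a-W^a|\le(2R/\tau)\,|DG|\qquad\text{for all }a.
\end{equation}

\begin{lemma}\label{lem:var}
Let $f$ be a scalar loss bounded in absolute value by $M$ on convex combinations of the $Tu_l(z)$. As a function of $G$, the quantity $\E f(z,W^a)$ has mean within $ML\tau$ of $\sum_la_l\E f(z,Tu_l)$, and variance at most $M^2c(\Phi)$.
\end{lemma}

\begin{proof}
Let $f_z(s)=f(z,\sum_l\psi_l^a(s)Tu_l(z))$. For each $x$, $G(x)$ is uniform modulo $2\pi$. On the $l$th arc, $f_z(s)=f(z,Tu_l)$, except within $\tau$ of an endpoint. The exceptional points form a fraction at most $L\tau/\pi$ of the circle. This proves the claim about the mean.

For samples $z,z'$ with points $x,x'$, we have $\E_Ge^{ik(G(x)-G(x'))}=\kappa_\Phi(x,x')^{k^2}$. Parseval's identity gives
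\[
\operatorname{Cov}_G\big(f_z(G(x)),f_{z'}(G(x'))\big)
=\sum_{k\ne0}\hat f_z(k)\overline{\hat f_{z'}(k)}\,\kappa_\Phi(x,x')^{k^2}\le M^2\kappa_\Phi(x,x').
\]
Integrate over independent $z,z'$.
\end{proof}

Proposition~\ref{prop:alg} follows from this lemma, \eqref{eq:comm}, and $\E_G\E|DG|\le\sqrt2\,\En(\Phi)^{1/p}$.

\begin{lemma}\label{lem:glue}
Suppose that $\En(\Phi_n)\to0$ and $c(\Phi_n)\to0$. For all models $u_1,\dots,u_L$ and $\delta>0$, there is a continuous family $(u^a)_{a\in\Sigma_L}$ in $\HH^K$ with
\[
\sup_a\Big\|\FF(u^a)-\sum_la_l\FF(u_l)\Big\|_1\le\delta .
\]
\end{lemma}

\begin{proof}
Let $M$ bound all $N$ losses on convex combinations of the $Tu_l$. Fix $\tau$ with $NML\tau\le\delta/2$, and run the algorithm with $\Phi_n$.

The functions $\psi_l^a$ depend continuously on $a$ in every $C^m$ norm. By Lemma~\ref{lem:cont}, the map $a\mapsto\E F(z,W^a)$ has a modulus of continuity that does not depend on $n$ or $G$. Apply Lemma~\ref{lem:var} on finite nets of $\Sigma_L$. As $n\to\infty$,
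\[
\sup_a\Big\|\E F(z,W^a)-\sum_la_l\FF(u_l)\Big\|_1\le\delta/2+o(1)\quad\text{in probability}.
\]
By \eqref{eq:gauss}, \eqref{eq:comm}, and Lemma~\ref{lem:cont}, also $\sup_a\|\FF(u^a)-\E F(z,W^a)\|_1\to0$ in probability. So some $n$ and $G$ give an error below $\delta$ uniformly in $a$. Approximate this family in $\HH^K$.
\end{proof}

\subsection{Exact feasibility}

\begin{lemma}\label{lem:brouwer}
Let $\delta>0$ and $\mathcal B=\{e\in\R^{N-1}:\|e\|_1\le\delta\}$. Suppose that for all $u_1,\dots,u_L\in\HH_0$ and every Lipschitz map $a:\mathcal B\to\Sigma_L$, there is a continuous family $(u^e)_{e\in\mathcal B}$ in $\HH^K$ with $\|\FF(u^e)-\sum_la_l(e)\FF(u_l)\|_1\le\delta$. Then $P^\star\le\delta+\sup_{\mathcal B}V_0$.
\end{lemma}

\begin{proof}
We may assume $\sup_{\mathcal B}V_0<t<\infty$. At the center and at each vertex $\pm\delta\mathbf e_j$ of $\mathcal B$, choose a finite mixture that meets the constraints at that level and has objective below $t$.

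For $e\in\mathcal B$, give weight $(\pm e_j)_+/\delta$ to the mixture at $\pm\delta\mathbf e_j$, and the remaining weight to the mixture at the center. This defines a Lipschitz map $a(e)$. The mixture $a(e)$ meets the constraints at level $e$ and has objective below $t$.

Let $r(e)$ consist of the constraint coordinates of $\FF(u^e)-\sum_la_l(e)\FF(u_l)$. The map $-r$ is continuous from $\mathcal B$ to itself. By Brouwer's theorem, $e+r(e)=0$ for some $e$. The model $u^e$ is then feasible for \eqref{P}, with objective at most $t+\delta$.
\end{proof}

\subsection{Completing the proof}

\paragraph{Lower bound in \eqref{eq:mass}.}
For each rigid component $B_i$ with $i<N$, take $B_i'$ from Lemma~\ref{lem:poincare}. Let $K=1$ and
\[
\ell=\sum_i\one_{B_i'}(x)\big||u(x)|-1\big|+\Lambda|Du|^p,\qquad h_i=\one_{B_i'}(x)\,u(x),
\]
with any unused $h_i$ equal to zero. The models $\pm1$ have $\|F\|_1\le1$, and their equal mixture has expected losses $0$.

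Let $\bar u_i$ be the mean of $u$ on $B_i'$. Integrate $1\le\big||u|-1\big|+|\bar u_i|+|u-\bar u_i|$ over $B_i'$ and sum over $i$. Since $\sigma(B_i')>0$,
\[
\sum_i\PP(B_i')\le\|\FF(u)\|_1-\Lambda\En(u)+C\,\En(u)^{1/p},
\]
where $C$ does not depend on $\Lambda$ or $u$. As $\Lambda\to\infty$, $\sup_{s\ge0}(Cs^{1/p}-\Lambda s)\to0$. This proves the lower bound.

\paragraph{Upper bound in \eqref{eq:mass}.}
Fix a mixture as in the definition of $\Delta_N$, and $\delta>0$. Let $B_0=\X\setminus\bigcup_{i\ge1}B_i$, and put $f_{il}=\E[\one_{B_i}F(z,Tu_l)]$, so that $\|f_{il}\|_1\le m_i$ for $i\ge1$.

By Lemma~\ref{lem:decomp}, Lemma~\ref{lem:glue} applies under $\PP(\cdot\mid B_0)$. It gives a model $w_0$ with
\[
\Big\|\E[\one_{B_0}F(z,Tw_0)]-\sum_la_lf_{0l}\Big\|_1\le\delta.
\]
If $\PP(B_0)=0$, take $w_0=0$. Since $F(z,Tw_0)$ is bounded, there is $i_0$ such that using $w_0$ in place of the mixture on $\bigcup_{i>i_0}B_i$ costs at most $\delta$.

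The points $(a^i)_{1\le i\le i_0}\in\Sigma_L^{i_0}$ with $\sum_{i,l}(a^i_l-a_l)f_{il}=0$ form a nonempty polytope cut out by $N$ equations. At one of its extreme points, at most $N$ of the $a^i$ are not vertices of $\Sigma_L$. Replacing these by vertices costs at most $2\sum_{i\le N}m_i$. This selects a model $w_i\in\{u_1,\dots,u_L\}$ for each $1\le i\le i_0$.

It remains to join these models. By Lemma~\ref{lem:decomp} and Fubini's theorem, there are $y_i\in B_i$ such that $\chi_{n,i}=\kappa_{\Phi_n}(\cdot,y_i)\to\one_{B_i}$ almost everywhere. By \eqref{eq:rules}, $\En(\chi_{n,i})\to0$. Therefore
\[
T\Big(w_0+\sum_{i=1}^{i_0}\chi_{n,i}(w_i-w_0)\Big)\longrightarrow Tw_0+\sum_{i=1}^{i_0}\one_{B_i}(Tw_i-Tw_0)\quad\text{in }L^p .
\]
By Lemma~\ref{lem:cont}, the mixture is within $2\sum_{i\le N}m_i+2\delta$ of $\FF(\HH^K)$. Let $\delta\to0$.

\paragraph{The equivalences.}
Lemma~\ref{lem:poincare} gives (a)$\Leftrightarrow$(b). Under (b), Lemma~\ref{lem:decomp} supplies the hypothesis of Lemma~\ref{lem:glue}, which gives (c). Lemma~\ref{lem:brouwer} then applies with $\HH_0=\HH^K$ for every $\delta>0$. Under Assumption~\ref{ass:cq}, letting $\delta\to0$ gives $P^\star\le V(0)=D^\star$, which is (d).

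Conversely, (d) implies (a) by Remark~\ref{rem:rayleigh}. Statement (c) gives $\Delta_2=0$, so $m_1=0$ by \eqref{eq:mass}, which is (b). \qed

\section{Proofs for Section \ref{sec:app}}\label{app:app}

\subsection{Proof of Theorem \ref{thm:flow}}

It suffices to find feature maps of arbitrarily small energy for which $|\Phi(x)-\Phi(y)|\ge1$ with probability arbitrarily close to one. Such maps rule out rigid sets. By Fubini's theorem, independent points $x,y$ almost surely lie on different orbits.

(i) Let $\varphi_t$ be the flow, and fix $S>0$. Let $\rho(t)=S^{-1}\cos^2(\pi t/2S)$ on $[-S,S]$, extended by zero. Then $\int\rho=1$ and $\int_{-S}^S\rho'^2/\rho=\pi^2/S^2$. Take finitely many smooth $\beta_i\ge0$, with supports of diameter at most $\nu$, that sum to one on $\varphi_{[-S,S]}(\X)$. Put
\[
w_i(x)=\int\rho(t)\beta_i(\varphi_tx)\,dt,\qquad \Phi_i=\sqrt{w_i+\eta},\qquad\eta>0 .
\]
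Then $\sum_iw_i=1$ on $\X$, and $X\cdot\nabla w_i(x)=-\int\rho'(t)\beta_i(\varphi_tx)\,dt$. By the Cauchy--Schwarz inequality, on $\X$,
\[
\sum_i|X\cdot\nabla\Phi_i|^2\le\frac14\sum_i\int_{-S}^S\frac{\rho'^2}{\rho}\,\beta_i(\varphi_tx)\,dt=\frac{\pi^2}{4S^2}.
\]
So the energy is small for large $S$, uniformly in $\nu$ and $\eta$.

The compact sets $\varphi_{[-S,S]}x$ and $\varphi_{[-S,S]}y$ are almost surely disjoint. For small $\nu$, their distance exceeds $\nu$ with probability close to one. On that event, $w_i(x)w_i(y)=0$ for all $i$, so $|\sqrt{w(x)}-\sqrt{w(y)}|=\sqrt2$. For small $\eta$, this gives $|\Phi(x)-\Phi(y)|\ge1$.

(ii) By amenability, there are compact sets $S_n$ of positive right Haar measure with $|S_n\theta\mathbin\triangle S_n|/|S_n|\to0$ for every group element $\theta$. Take $\beta_i$ as above, summing to one on $S_n\X$ and to at most one everywhere. Put
\[
w_i(x)=\frac1{|S_n|}\int_{S_n}\beta_i(\theta'x)\,d\theta',\qquad\Phi_i=\sqrt{w_i}.
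\]
Since $(\sqrt s-\sqrt t)^2\le|s-t|$, we have $|\Phi(\theta x)-\Phi(x)|^2\le|S_n\theta\mathbin\triangle S_n|/|S_n|$. By dominated convergence, the energy tends to zero uniformly in $\nu$. Points are separated as in (i). Finally, $\Phi$ is continuous and $D$ involves no derivatives, so we may replace $\Phi$ by a smooth uniform approximation on $\X$. \qed

\subsection{Proof of Theorem \ref{thm:pde}}

\paragraph{Sufficiency.}
If $\eta\cdot\nabla Q_i\equiv0$ for all $i$, then $T$ commutes with multiplication by smooth functions of $\langle\eta,x\rangle$. Take $\Phi_n=n\langle\eta,x\rangle$. Then $c(\Phi_n)\to0$, and $Tu^a=W^a$ holds in place of \eqref{eq:comm}. The proofs of Lemmas~\ref{lem:glue} and~\ref{lem:brouwer} apply and give $P^\star=D^\star$.

\paragraph{Three facts.}
For a nonzero polynomial $Q$, put $\tilde Q(\xi)=\big(\sum_\alpha|Q^{(\alpha)}(\mathrm i\xi)|^2\big)^{1/2}$. A positive function $\varrho$ on $\R^d$ is \emph{temperate} if $\varrho(\xi+\xi')\le(1+C|\xi'|)^n\varrho(\xi)$ for some $C,n$. Write $\|f\|_\varrho=\|\varrho\hat f\|_{L^2}$, with the unitary Fourier transform. We use the following results from \cite[Sections 10.1--10.3]{hormander}.
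\begin{enumerate}
\item[(H1)] $\tilde Q$ is temperate, and so are sums, products, and real powers of temperate functions. Multiplication by a function in $C_c^\infty$ is bounded for $\|\cdot\|_\varrho$ when $\varrho$ is temperate.
\item[(H2)] For temperate $\varrho$ and smooth $f$ supported in a fixed compact set, $\|f\|_{\varrho\tilde Q}\le C\|Q(\partial)f\|_\varrho$.
\item[(H3)] $\tilde Q(\xi)\to\infty$ as the distance from $\xi$ to the subspace $\{\eta\in\R^d:\eta\cdot\nabla Q\equiv0\}$ tends to infinity.
\end{enumerate}

\paragraph{Necessity.}
Suppose there is no common direction $\eta$. Fix $v\in C_c^\infty(\Omega)$ with $\E v^2=1$ and support $S$. Let $(f_j)$ be an orthonormal basis of $L^2(\Omega)$ consisting of polynomials. For each $n$, consider
\[
\text{minimize }\E[u^2\one_{x\notin S}]\quad\text{subject to}\quad
\E|Tu|^2\le\E|Tv|^2+1,\quad \E u^2=1,\quad \E[uf_j]=0\ \ (j\le n).
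\]
By density, Lagrangians have the same infimum over $\HH$ as over all smooth functions. Averaging at $\pm v$ shows that $D^\star=0$.

Assumption~\ref{ass:cq} holds. Otherwise, separation gives a nonzero $(a,b,c)$ with $a\ge0$ such that, for all smooth $u$,
\[
a\big(\E|Tu|^2-\E|Tv|^2-1\big)+b\big(\E u^2-1\big)+\sum_jc_j\E[uf_j]\ge0 .
\]
Averaging at $\pm v$ gives $a=0$. Averaging at $\pm sv$ for all $s$ gives $b=0$. Linearity then gives $c=0$, a contradiction.

Suppose that $P^\star=0$ for every $n$. Then there are smooth $u_n$ with $\E u_n^2=1$ such that $Tu_n$ is bounded in $L^2(\Omega)$, $u_n\to0$ weakly in $L^2(\Omega)$, and $u_n\to0$ in $L^2(\Omega\setminus S)$.

Choose $\phi\in C_c^\infty(\Omega)$ equal to one near $S$, and $\phi_1\in C_c^\infty(\Omega\setminus S)$ equal to one near the support of $\nabla\phi$. Let $\varrho=(\sum_i\tilde Q_i^2)^{-1/2}$. This function is bounded and temperate. By (H3), it tends to zero at infinity, since the subspaces there have trivial intersection. By (H2),
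\begin{equation}\label{eq:H}
\|\phi u_n\|_{L^2}^2=\sum_i\|\phi u_n\|_{\varrho\tilde Q_i}^2\le C\sum_i\|Q_i(\partial)(\phi u_n)\|_\varrho^2 .
\end{equation}
The Leibniz rule gives
\[
Q_i(\partial)(\phi u_n)=\phi\,Q_i(\partial)u_n+\sum_{\alpha\ne0}\frac{\partial^\alpha\phi}{\alpha!}\,Q_i^{(\alpha)}(\partial)(\phi_1u_n).
\]
Since $\varrho(\xi)|Q_i^{(\alpha)}(\mathrm i\xi)|\le1$, (H1) bounds the $\varrho$-norm of the sum by $C\|\phi_1u_n\|_{L^2}\to0$.

The first term is bounded in $L^2$ and has fixed compact support. Its Fourier transform is therefore uniformly bounded. The transform tends to zero pointwise, by integration by parts and the weak convergence of $u_n$. Since $\varrho\to0$ at infinity, the $\varrho$-norm of this term also tends to zero.

Thus \eqref{eq:H} gives $\phi u_n\to0$ in $L^2$, and hence $\E u_n^2\to0$. This is a contradiction, so one of the problems has a gap. \qed

\subsection{Proof of Theorem \ref{thm:weak}}

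We verify the hypothesis of Lemma~\ref{lem:brouwer}. Fix $u_1,\dots,u_L\in\HH_0$ and a Lipschitz map $a:\mathcal B\to\Sigma_L$.

\paragraph{Continuous rounding.}
Let $Y_j$ be the set of functions $c:[0,1]^k\to\Sigma_L$ that are constant on dyadic cubes of side $2^{-j}$. It is a product of simplices. Call a cube \emph{pure} if $c$ is a vertex of $\Sigma_L$ on it, and \emph{mixed} otherwise. Define the linear map
\[
\Gamma(c)=\E\sum_lc_l(y)\,F(z,Tu_l)\in\R^N .
\]
Let $e\mapsto c^e\in Y_j$ be continuous on $\mathcal B$, with image of Hausdorff dimension at most $N-1$. We claim that it can be replaced by another such map for which pure cubes keep their values, $\Gamma$ changes by an arbitrarily small amount, and each $c^e$ has at most $2N$ mixed cubes.

To see this, subdivide $Y_j$ into a polyhedral complex by the level sets $\Gamma_i\in\eta\mathbb Z$, $i\le N$, for a small $\eta>0$. Process the cells of dimension at least $N$ in order of decreasing dimension. In each one, choose a relatively interior point outside the current image, and project that part of the image radially from this point to the boundary of the cell.

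The projection fixes the boundary, so the map stays continuous. It is Lipschitz on the compact part of the image in the cell, so the dimension bound is preserved. Each point stays in the smallest closed cell that originally contained it. Hence pure cubes keep their values, and each $\Gamma_i$ changes by at most $\eta$.

At the end, each point lies in a cell of dimension at most $N-1$. The smallest face of $Y_j$ containing it therefore has dimension at most $2N-1$. Each mixed cube contributes at least one to that dimension. This proves the claim.

Start from the constant functions $c^e=a(e)\in Y_0$. Apply the claim successively in $Y_0\subset Y_1\subset\dots\subset Y_{j_*}$, where $j_*=\lceil\log_2(1/\eps)\rceil$. The final $\Gamma(c^e)$ is as close as we wish to $\sum_la_l(e)\FF(u_l)$, uniformly in $e$.

\paragraph{Smoothing.}
Extend $c^e$ outside the unit cube by a fixed vertex of $\Sigma_L$. Let $\phi$ be a fixed smooth probability density supported in $[-1,1]^k$, let $\phi_\eps=\eps^{-k}\phi(\cdot/\eps)$, and put
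\[
u^e(y,s)=\sum_l(c_l^e*\phi_\eps)(y)\,u_l(y,s).
\]
This family is continuous in $C^m$. We have $\sum_l\eps^{|\alpha|}|\partial^\alpha(c^e_l*\phi_\eps)|\le\|\partial^\alpha\phi\|_{L^1}$. By the Leibniz rule, the entries of $Tu^e$ are at most $C(k,m)R$. Hence $\|F(z,Tu^e)\|_1\le M$.

For fixed $e$, tile $[0,1]^k$ by the cubes at the level where they first become pure, together with those still mixed at level $j_*$. A tile of level $j\ge1$ has a mixed parent. So there are at most $\min\{2^{kj},2^{k+1}N\}$ tiles of level $j$.

Suppose $y$ is at sup-distance more than $\eps$ from the boundary of its tile. Then the tile is pure, and $u^e$ agrees locally with the selected $u_l$. Thus $F(z,Tu^e)=\sum_lc_l^e(y)F(z,Tu_l)$. The remaining values of $y$ have volume at most
\[
\sum_{j=0}^{j_*}\min\{2^{kj},2^{k+1}N\}\cdot2k\eps\,2^{-j(k-1)} .
\]
For $k\ge2$, split the sum at $2^j=N^{1/k}$. Both parts are geometric, and the total is at most $C_k\eps N^{1/k}$. For $k=1$, it is at most $C\eps N\log(2/\eps)$.

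Therefore $\|\FF(u^e)-\Gamma(c^e)\|_1$ is at most $2M\rho$ times this volume. Approximate the family in $\HH^K$ and apply Lemma~\ref{lem:brouwer}. This proves \eqref{eq:weak}.

\paragraph{Lower bound.}
Let $d=k$, and let $x$ be uniform on $[0,1]^k$. Divide the cube into $J=q^k$ equal cubes $S_j$, and put
\[
\ell=\big||u|-1\big|+\eps\sum_{i=1}^k|\partial_iu|,\qquad h_j=\one_{S_j}u .
\]
The equal mixture of $\pm1$ shows that $D^\star=0$. A feasible $u$ has mean zero on each $S_j$. The $L^1$ Poincar\'e inequality on a cube gives $\int_{S_j}|u|\le q^{-1}\sum_i\int_{S_j}|\partial_iu|$. Hence
\[
1\le\E\big||u|-1\big|+\E|u|\le\frac{\E\ell}{\eps q},
\]
and $P^\star\ge\eps J^{1/k}$.

For the remaining assertions, let $b_j$ be a fixed smooth bump with values in $[0,1]$, rescaled to $S_j$, so that $\int b_j=c_k/J$ with $c_k>0$. Take $\HH_0=\{\pm1\}\cup\{\pm(1-b_j):j\le J\}$. Since $\eps q\le1$, both $R$ and $M$ are bounded in terms of $k$.

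Start from the equal mixture of $\pm1$. Moving weight $t$ from $\pm1$ to $\pm(1-b_j)$ changes only the $j$th constraint, by $\mp tc_k/J$. It raises the objective by at most $C_kt/J$. Thus $0\le V_0(e)\le C_k'\|e\|_1$ whenever $\|e\|_1\le c_k/(2J)$. \qed

\end{document}
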